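# SPARSE PRINCIPAL COMPONENT ANALYSIS FROM THE DROPOUT PATTERN ALONE

Claude

*Autonomous unpublished manuscript*

When the chance that an entry is missing depends on its value, the locations of the missing entries carry information about the principal components. We ask how well a sparse principal subspace can be estimated from these locations alone. In the centered spiked model with the dropout probability $\exp(-\gamma x^2)$ used for single-cell data, the pattern identifies the subspace up to the signs of the variables. We determine the minimax rate for every fixed rank $r$, with no logarithmic gap. With $n$ samples, $p$ variables and $s$ active variables, the rate is $s\sqrt{\log(ep/s)/n}$ for $r=1$, and it has the additional term $(s^{r\vee3}/n)^{1/(2r)}$ for $r\ge2$. The rank thus enters the exponent of the required sample size. A polynomial-time estimator attains the rate, and the lower bound holds for every symmetric dropout function. The main tool is a dimension-free stability theorem for recovering a subspace from principal minors.

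*Key words and phrases.* PCA, missing data, dropout, minimax rate, principal minors.

## 1. Introduction

Principal component analysis (PCA) of single-cell RNA sequence data has to cope with a large number of dropouts. A common model, due to Pierson and Yau (2015), deletes an entry of value $x$ with probability $\exp(-\gamma x^2)$. Park and Zhao (2019) used this model to motivate a penalty on the unobserved entries in sparse PCA, and tested their method under eight dropout functions, all symmetric about the origin. Their penalty presumes that the set $\Omega$ of observed positions is itself informative. This paper asks how informative it is: what can be learned about the principal subspace from $\Omega$, with all observed values discarded?

The question has an empirical counterpart, since Li and Quon (2019) and Qiu (2020) identified cell types from binarized expression data. Several theoretical results are also related. Davenport et al. (2014) estimated a low rank matrix from binary observations. Ma and Chen (2019) estimated observation probabilities from the missingness pattern, and Chen et al. (2026) coupled a logistic model for the pattern with a low rank model for the values. These works use monotone links, so the pattern responds linearly to a weak signal. Under symmetric dropout of centered data the linear response vanishes. For channels of this kind, Guionnet et al. (2023) and Mergny et al. (2024) found that an entrywise power of the spike takes the place of the spike. We will see that, from rank three on, the entrywise square of the signal covariance does not identify the subspace.

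Our problem is also connected to principal minors, which determine a real symmetric matrix up to conjugation by signs (Engel and Schneider (1980), Rising, Kulesza and Taskar (2015)). Villacis (2026) gave exact results for complex projection matrices. The closest quantitative result that we know is that of Urschel et al. (2017) on learning determinantal point processes. Their sample complexity is governed by cycle lengths, and they assume that each off-diagonal entry of the kernel is either zero or bounded away from zero. Sparse loadings need not have such a gap.

In this paper, we show that the minimax risk from the pattern alone is of order $1\wedge\epsilon_n$, where

$$
\epsilon_n=s\sqrt{\frac{\log(ep/s)}{n}}+1_{\{r\ge2\}}\Big(\frac{s^{r\vee3}}{n}\Big)^{1/(2r)}. \tag{1}
$$

With complete data the rate is $s\log(ep/s)/n$ for every fixed rank (Cai, Ma and Wu (2013)). The rest of this section fixes the notation and the model. Section 2 describes the estimator, Section 3 states its properties and the lower bound, and Section 4 treats computation. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material, which follows it.

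### 1.1. *Some notations*

Let $[p]=\{1,\dots,p\}$, and let $e_1,e_2,\dots$ be the standard basis vectors. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_r(A)$ is the $r$th singular value of $A$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. For a vector $c$ and an index set $J$, put $c_J=\prod_{j\in J}c_j$. For a matrix $B$ with rows $b_j^T$, put

$$Q_B(c)=\sum_j c_jb_jb_j^T .$$

The *cube* is the set $\{c:\|c\|_\infty\le1\}$. Constants $C$, and those implicit in $\lesssim$ and $\gtrsim$, may depend on the fixed quantities $r,\gamma,\sigma,\lambda_-,\lambda_+$ below. They never depend on $n$, $p$ or $s$.

### 1.2. *Model*

We use model (6) of Park and Zhao (2019) with zero mean,

$$X=UDV^T+W\in\mathbb R^{n\times p}.$$

Here $U\in\mathbb R^{n\times r}$ and $W$ are independent, with i.i.d. $N(0,1)$ and $N(0,\sigma^2)$ entries, $\sigma>0$, and $D=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_r^{1/2})$. Fix $0<\lambda_-\le\lambda_+$. The parameter space $\Theta$ consists of the pairs $(V,D)$ such that $V^TV=I_r$, $V$ has at most $s$ nonzero rows, and every $\lambda_i\in[\lambda_-,\lambda_+]$. There is no incoherence condition and no lower bound on the nonzero loadings.

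Given $X$, the entries are dropped independently with probabilities $g(X_{ij})$. Only the set $\Omega$ of retained positions is available. Unless stated otherwise, $g(x)=\exp(-\gamma x^2)$ with $\gamma>0$, and the fixed quantities are known.

Changing the sign of a variable does not change the law of $\Omega$. We therefore use the projection loss up to signs,

$$L_\pm(V,\widehat V)=\min_{\Delta}\|VV^T-\Delta\widehat V\widehat V^T\Delta\|_F^2 ,$$

where $\Delta$ ranges over sign matrices. Note that $L_\pm\le2r$ and that $L_\pm^{1/2}$ satisfies the triangle inequality.

### 1.3. *Motivation of the proposed method*

Let $q=(1+2\gamma\sigma^2)^{-1/2}$, which is the dropout rate of an inactive variable. Let $B=\sqrt{2\gamma}\,qVD$, with rows $b_j^T$. For a sample with score vector $u\sim N(0,I_r)$, set $\xi_j=q^{-1}1\{\text{variable }j\text{ is dropped}\}$. Given $u$, the $\xi_j$ are independent. Two Gaussian integrals give

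$$
E(\xi_j\mid u)=e^{-(b_j^Tu)^2/2},\qquad m_J:=E\xi_J=\det\Big(I_r+\sum_{j\in J}b_jb_j^T\Big)^{-1/2}. \tag{2}
$$

In particular $m_*\le m_J\le1$, where $m_*=(1+2\gamma q^2\lambda_+)^{-r/2}$.

Let $\pi_J=\det\{(BB^T)_{J,J}\}$. Expanding the determinant in (2) gives $m_J^{-2}=\sum_{K\subseteq J}\pi_K$, so

$$
\pi_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}m_K^{-2}. \tag{3}
$$

These principal minors determine the characteristic polynomial of every $Q_B(c)$:

$$
\det\{zI_r-Q_B(c)\}=z^r+\sum_{k=1}^r(-1)^kf_k(c)z^{r-k},\qquad f_k(c)=\sum_{|J|=k}c_J\pi_J . \tag{4}
$$

Single variables reveal $\pi_j=\|b_j\|_2^2$, and pairs reveal $H_{jk}:=(b_j^Tb_k)^2$. For $r\ge3$ this is not enough, and minors of order up to $r$ are needed. Estimating these minors one at a time would be wasteful. We use the pairs to find a subspace of weights $c$ of bounded dimension, and estimate (4) only on that subspace. Reducing the dimension by second moments before fitting higher moments follows the approach of Doss et al. (2023) to Gaussian mixtures.

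## 2. Proposed method

Split the samples into three batches of size $\lfloor n/3\rfloor$, one for each step. Within a batch, let $\bar m_J$ be the sample mean of $\xi_J$. Define $\widehat\pi_J$ by replacing each $m_K$ in (3) with $\bar m_K\vee(m_*/2)$.

### 2.1. *Step 1: Select the variables*

Let $\widehat S$ consist of the $s$ variables with the largest $\widehat\pi_j$. This is the analogue of the diagonal screening of Johnstone and Lu (2009). If $r=1$, set $\widehat b_j=(\widehat\pi_j\vee0)^{1/2}$ for $j\in\widehat S$ and skip the other steps. In Steps 2 and 3, all variable indices are restricted to $\widehat S$.

### 2.2. *Step 2: Reduce the dimension using pairs*

Put $\widehat H_{jj}=\widehat\pi_j^2$ and $\widehat H_{jk}=\widehat\pi_j\widehat\pi_k-\widehat\pi_{\{j,k\}}$ for $j\ne k$. Let $d=r(r+1)/2$, and identify $\mathbb R^d$ isometrically with the symmetric $r\times r$ matrices. Then $H=\Phi\Phi^T$, where the $j$th row of $\Phi\in\mathbb R^{s\times d}$ is $b_jb_j^T$.

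Form $\widehat\Phi\widehat\Phi^T$, with $\widehat\Phi\in\mathbb R^{s\times d}$, by keeping the positive parts of the $d$ largest eigenvalues of $\widehat H$. By Lemma 2 in Section 4, we can choose $c^1,\dots,c^d$ in the cube so that, writing $c(t)=\sum_it_ic^i$,

$$
\text{for every }c\text{ in the cube there is }t\in[-1,1]^d\text{ with }\widehat\Phi^T\{c-c(t)\}=0. \tag{5}
$$

### 2.3. *Step 3: Match the largest eigenvalues*

Let $\widehat f_k(c)=\sum_{|J|=k}c_J\widehat\pi_J$. Insert the numbers $\widehat f_k(c(t))$ into (4), and let $\widehat\lambda(t)$ be the largest real part of a root of the resulting polynomial.

For an orthogonal $d\times d$ matrix $R$, let $B_R$ have rows $b_{R,j}^T$, where $b_{R,j}$ minimizes $\|bb^T-(\widehat\Phi R)_{j,\cdot}\|_F$ over $b\in\mathbb R^r$. Let $\mathcal R$ and $\mathcal T$ be $1/n$-nets of the orthogonal group and of $[-1,1]^d$. Choose $\widehat R\in\mathcal R$ to minimize

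$$
\mathcal C(R)=\sum_j\|b_{R,j}b_{R,j}^T-(\widehat\Phi R)_{j,\cdot}\|_F+\max_{t\in\mathcal T}\big|\lambda_{\max}\{Q_{B_R}(c(t))\}-\widehat\lambda(t)\big| ,
$$

and set $\widehat B=B_{\widehat R}$.

For every $r$, extend $\widehat B$ by zero rows outside $\widehat S$. The estimator $\widehat V$ is an orthonormal basis of an $r$-dimensional space that contains the columns of $\widehat B$.

## 3. Theoretical properties

### 3.1. *Main results*

The errors of the three steps are

$$
\eta_1=\max_{|S|=s}\sum_{j\in S}|\widehat\pi_j-\pi_j|,\qquad
\eta_2=(s\|\widehat H-H\|_2)^{1/2},\qquad
\eta_3=\max_{k\le r}\sup_{t\in[-1,1]^d}|(\widehat f_k-f_k)(c(t))| .
$$

**LEMMA 1.** *We have $E\eta_1\lesssim s\sqrt{\log(ep/s)/n}$. If $r\ge2$ and $n\ge s^{r\vee3}$, then $E\eta_2\lesssim(s^3/n)^{1/4}$ and $E\eta_3\lesssim(s^r/n)^{1/2}$.*

The next theorem converts errors in eigenvalues into an error in the subspace. It is deterministic.

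**THEOREM 1.** *Let $B,B'\in\mathbb R^{s\times r}$, and suppose that the eigenvalues of $B^TB$ lie in $[\theta_-,\theta_+]\subset(0,\infty)$. Let $V$ and $V'$ be orthonormal bases of $r$-dimensional spaces containing the columns of $B$ and $B'$. Then*

$$
L_\pm(V,V')\le C\sup_{\|c\|_\infty\le1}\big|\lambda_{\max}\{Q_B(c)\}-\lambda_{\max}\{Q_{B'}(c)\}\big| ,
$$

*where $C$ depends only on $r$, $\theta_-$ and $\theta_+$.*

Lemma 1 and Theorem 1 lead to the upper bound.

**THEOREM 2.** *For all $n\ge3$ and $r\le s\le p$, the proposed estimator satisfies*

$$\sup_\Theta EL_\pm(V,\widehat V)\lesssim1\wedge\epsilon_n .$$

The matching lower bound holds even if the magnitudes of all entries are revealed.

**THEOREM 3.** *Let $3r\le s\le p$. Every estimator $\widetilde V$ based on $(|X_{ij}|)_{i,j}$ and independent randomization satisfies*

$$\sup_\Theta EL_\pm(V,\widetilde V)\gtrsim1\wedge\epsilon_n .$$

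*In particular, this holds for every estimator based on $\Omega$, under any even dropout function $g$.*

Hence $1\wedge\epsilon_n$ is the minimax rate. Under squared exponential dropout, the one-bit pattern is as good, in rate, as the full matrix of magnitudes, and no symmetric dropout function does better. In the regime $s=n^{\varsigma}$ of Park and Zhao (2019), with $p$ polynomial in $n$, uniformly consistent estimation from the pattern is possible exactly in the following range.

| Rank | Condition |
|---|---|
| $r=1$ | $\varsigma<1/2$ |
| $r=2$ | $\varsigma<1/3$ |
| $r\ge3$ | $\varsigma<1/r$ |

REMARK 1. The subspaces used for the second term of (1) have known support, known and equal spikes, and known row norms of order at most $s^{-1/2}$. None of this side information removes the term. The construction also gives two separated subspaces under which every set of $r-1$ variables has the same law. Co-dropout probabilities of order below $r$ therefore do not identify the subspace.

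REMARK 2. Theorem 1 implies a quantitative form of the principal minor theorem. If $V$ and $V'$ have orthonormal columns, then

$$L_\pm(V,V')\le C_r\Big\{\sum_{|J|=r}\big|\det(V_{J,\cdot})^2-\det(V'_{J,\cdot})^2\big|\Big\}^{1/r},$$

whatever the number of rows. Indeed, the Cauchy–Binet formula gives $\det\{zI_r-Q_V(c)\}=\sum_J\det(V_{J,\cdot})^2\prod_{j\in J}(z-c_j)$, and fact (F3) in Section S.1 compares the largest roots.

## 4. Computational algorithm

The weights in Step 2 come from a form of Auerbach's lemma. They are a barycentric spanner in the terminology of Awerbuch and Kleinberg (2008).

**LEMMA 2.** *Let $\mathcal L$ be a linear map on $\mathbb R^s$ of rank at most $k$. There are $c^1,\dots,c^k$ in the cube and linear functionals $t_1,\dots,t_k$ such that, for all $c$,*

$$\mathcal L(c)=\mathcal L\Big(\sum_it_i(c)c^i\Big),\qquad|t_i(c)|\le\|c\|_\infty .$$

The $c^i$ maximize a determinant, so their images can be taken among the vertices of the image of the cube under $\widehat\Phi^T$. This image is a zonotope in $\mathbb R^d$. For fixed $d$ its vertices can be listed in time polynomial in $s$ (Edelsbrunner, O'Rourke and Seidel (1986)).

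Step 3 uses $O(s^r)$ sample means and two nets of size $n^{O(d^2)}$. Each $b_{R,j}$ comes from the leading eigenpair of an $r\times r$ matrix. For fixed $r$, the estimator thus requires polynomially many arithmetic operations and eigenvalue computations.

## 5. Discussion

The dropout pattern determines the principal subspace up to signs, but the sample size it needs grows like $s^r$ once $r\ge3$. The hard cases have $r$ groups of variables joined in a ring by weakly loaded variables. The product of the signs around the ring changes the subspace, and it is visible only in dependence of order $r$.

The results have three limitations. First, the constants depend on the rank, and the estimator is meant to establish the rate; we have not studied it numerically. Second, the upper bound uses identity (2), which is special to squared exponential dropout. Third, the data are centered at the point of symmetry of $g$. Theorem 3 applies to any larger model that allows a zero mean, but means bounded away from zero restore a linear response and lead to a different problem.

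## SUPPLEMENTARY MATERIAL

### S.1. *Preliminaries and proof of Lemma 2*

We use three standard facts.

**(F1)** If $A$ and $A'$ have the same size, then $\min_R\|A'R-A\|_F^2\le\|AA^T-A'A'^T\|_*$, where $R$ ranges over orthogonal matrices.

To see this, put $M=AA^T$ and $M'=A'A'^T$. The left side equals $\operatorname{tr}M+\operatorname{tr}M'-2\|M^{1/2}M'^{1/2}\|_*$, which is at most $\|M^{1/2}-M'^{1/2}\|_F^2$. This is at most $\|M-M'\|_*$ by the inequality of Powers and Størmer (1970). For single columns, (F1) reads $\min_\pm\|a\pm a'\|_2^2\le\|aa^T-a'a'^T\|_*$.

**(F2)** Let $A$ have $r$ linearly independent columns. Let $P$ and $P'$ be the orthogonal projections onto $r$-dimensional spaces containing the columns of $A$ and $A'$. Then

$$\|P-P'\|_F^2=2\|(I-P')P\|_F^2\le2\|A-A'\|_F^2/\sigma_r(A)^2 .$$

**(F3)** Suppose that two monic polynomials of degree $r$ have coefficients that are bounded by a constant and differ by at most $\delta$. Then the largest real parts of their roots differ by at most $C\delta^{1/r}$.

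Indeed, all roots lie in a bounded disc. At a root of one polynomial the other has modulus at most $C\delta$, so it has a root within distance $(C\delta)^{1/r}$.

*Proof of Lemma 2.* Padding with zeros, we may assume that the rank equals $k$. Fix coordinates on the range, and choose $c^1,\dots,c^k$ in the cube to maximize $|\det(\mathcal Lc^1,\dots,\mathcal Lc^k)|$. Their images form a basis. By Cramer's rule, for $c$ in the cube, the coordinates $t_i(c)$ of $\mathcal Lc$ in this basis are at most one in absolute value. ∎

### S.2. *Proof of Theorem 1*

We first show that a symmetric matrix is stably determined, up to signs, by the diagonal matrices that dominate it. The proof uses the signed Laplacian certificate familiar from semidefinite relaxations (Bandeira (2018)). A rescaling makes this certificate valid for an arbitrary matrix.

**LEMMA S1.** *Let $M$ and $M'$ be symmetric $r\times r$ matrices of norm at most $\kappa$. Suppose that for every $y\in\mathbb R^r$,*

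$$M\preceq\operatorname{diag}(y)\quad\Longrightarrow\quad M'\preceq\operatorname{diag}(y)+\delta(1+\|y\|_1)I_r ,$$

*and that the same holds with $M$ and $M'$ exchanged. Then $\|M-\Delta M'\Delta\|_2\le C_r(1+\kappa)\delta$ for some sign matrix $\Delta$.*

*Proof.* Regard the pairs $i<l$ with $M_{il}\ne0$ as the edges of a graph. For a positive vector $z$, give each edge the weight $|M_{il}|z_iz_l$. Do the same for $M'$.

There is $v\in[1,C_r]^r$ such that, at $z=v$, any two distinct edges of the same graph have weights differing by a factor of at least $4r^3$. To find it, draw the $\log v_i$ independently and uniformly from $[0,a]$. For two distinct edges, some vertex belongs to exactly one of them, so the requirement fails with probability at most $2\log(4r^3)/a$. A union bound succeeds with $a=4r^4\log(4r^3)$.

For $z$ in the box $\prod_i[v_i,2v_i]$, the weights keep their order and differ by factors of at least $r^3$. The maximum weight spanning forest $\mathcal F$ of the graph of $M$ is therefore the same throughout the box. Conjugating $M$ by a sign matrix preserves the hypothesis, so we may assume that $M_{il}>0$ on $\mathcal F$. Normalize $M'$ in the same way, using its own forest.

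Fix $z$ in the box and let $y_i=(Mz)_i/z_i$, so that $\|y\|_1\le C_r\kappa$. For $x\in\mathbb R^r$ and $\tilde x=(z_ix_i)_i$,

$$\tilde x^T\{\operatorname{diag}(y)-M\}\tilde x=\sum_{i<l}M_{il}z_iz_l(x_i-x_l)^2 .$$

Let $\Sigma\ge0$ be the part of this sum over $\mathcal F$. An edge outside $\mathcal F$ joins the ends of a path in $\mathcal F$ with fewer than $r$ edges. Each edge of the path is heavier, and hence heavier by a factor of at least $r^3$. By the Cauchy–Schwarz inequality along the path, the term of the outside edge is at most $r\cdot r^{-3}\Sigma$ in absolute value. There are fewer than $r^2$ outside edges, so $M\preceq\operatorname{diag}(y)$.

The hypothesis now gives

$$z^TM'z\le\sum_iy_iz_i^2+C_r(1+\kappa)\delta=z^TMz+C_r(1+\kappa)\delta .$$

By symmetry, $|z^T(M-M')z|\le C_r(1+\kappa)\delta$ on the box. The box contains $v+[0,1]^r$, and second differences with step $1/2$ bound every entry of $M-M'$. ∎

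*Proof of Theorem 1.* In this proof, constants depend only on $r$ and $\theta_\pm$. Let $\rho$ be the supremum in the statement. Since $L_\pm\le2r$, we may assume that $\rho$ is below a small constant. Taking all $c_j=1$ shows that $\|B'\|_2\le C$.

*(a) A well-conditioned basis of rescaled rows.* Apply Lemma 2 to $\mathcal L(c)=(Q_B(c),Q_{B'}(c))$, which has rank at most $2d$. Put $w_j=\sum_i|t_i(e_j)|$. Since $|t_i(c)|\le\|c\|_\infty$, we have $\sum_j|t_i(e_j)|\le1$, and so $\sum_jw_j\le2d$.

Also $\mathcal L(e_j)=\mathcal L(c)$ for some $c$ with $\|c\|_\infty\le w_j$. If $w_j=0$, then $b_j=b'_j=0$. Otherwise put $x_j=b_j/\sqrt{w_j}$ and $x_j'=b_j'/\sqrt{w_j}$. The pair $(x_jx_j^T,x_j'x_j'^T)$ is the image under $\mathcal L$ of a point of the cube. In particular, $x_j$ and $x_j'$ have bounded norms.

By the Cauchy–Binet formula,

$$\theta_-^r\le\det(B^TB)=\sum_{|J|=r}w_J\det\{(x_j)_{j\in J}\}^2\le(2d)^r\max_J\det\{(x_j)_{j\in J}\}^2 .$$

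For a maximizing $J$, let $T$ and $T'$ be the $r\times r$ matrices with rows $x_j^T$ and $x_j'^T$, $j\in J$. Then $T$, $T'$ and $T^{-1}$ have bounded norms. For each $y\in\mathbb R^r$ there is $c^y$ with

$$
\|c^y\|_\infty\le\|y\|_1,\qquad Q_B(c^y)=T^T\operatorname{diag}(y)T,\qquad Q_{B'}(c^y)=T'^T\operatorname{diag}(y)T' .
$$

Taking $y=(-1,\dots,-1)$ gives $|\sigma_r(T)^2-\sigma_r(T')^2|\le r\rho$. Thus $T'$ also has a bounded inverse.

*(b) Signs for each $c$.* Let $A=BT^{-1}$ and $A'=B'T'^{-1}$, and fix $c$ in the cube. If $Q_A(c)\preceq\operatorname{diag}(y)$, then $Q_B(c-c^y)\preceq0$. By the definition of $\rho$ and homogeneity, $Q_{B'}(c-c^y)\preceq\rho(1+\|y\|_1)I_r$. Therefore

$$Q_{A'}(c)\preceq\operatorname{diag}(y)+C\rho(1+\|y\|_1)I_r .$$

The same holds with $A$ and $A'$ exchanged. By Lemma S1, for every $c$ in the cube there is a sign matrix $\Delta$ with

$$\nu_\Delta(c):=\|Q_A(c)-\Delta Q_{A'}(c)\Delta\|_2\le C_1\rho .$$

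*(c) One choice of signs for all $c$.* Each of the $2^r$ functions $\nu_\Delta$ is a seminorm. Let $\nu_\Delta^*$ be its maximum on the cube, attained at $c^\Delta$. We claim that $\min_\Delta\nu^*_\Delta\le2^{2r+1}C_1\rho$, and may assume that every $\nu_\Delta^*>0$.

Take $c=2^{-r}\sum_\Delta\tau_\Delta c^\Delta$, with the $\tau_\Delta$ independent and uniform on $[0,1]$. Given the other coefficients, the values of $\tau_\Delta$ for which $\nu_\Delta(c)\le C_1\rho$ form a set of diameter at most $2^{r+1}C_1\rho/\nu_\Delta^*$, by the triangle inequality. By (b), one of these $2^r$ events always occurs. Hence $1\le\sum_\Delta2^{r+1}C_1\rho/\nu_\Delta^*$, which proves the claim.

*(d) Conclusion.* Fix a minimizing $\Delta$. Put $N_j=a_ja_j^T-\Delta a_j'a_j'^T\Delta$, where $a_j^T$ and $a_j'^T$ are the rows of $A$ and $A'$. Choosing $c_j$ to be the sign of $(N_j)_{il}$ gives $\sum_j|(N_j)_{il}|\le C\rho$ for each $(i,l)$. Thus $\sum_j\|N_j\|_*\le C\rho$.

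By (F1), applied to each row, there is an $s\times s$ sign matrix $\Delta'$ with $\|A-\Delta'A'\Delta\|_F^2\le C\rho$. The matrices $A$ and $A'\Delta$ have the same column spaces as $B$ and $B'$, and $\sigma_r(A)\gtrsim1$. Fact (F2) completes the proof. ∎

### S.3. *Proof of Lemma 1*

Let $\chi(x)=\{x\vee(m_*/2)\}^{-2}$. This function is Lipschitz, and for $x\ge0$ and $m\in[m_*,1]$,

$$
|\chi(x)-m^{-2}+2m^{-3}(x-m)|\le C(x-m)^2 . \tag{6}
$$

For $|J|\le r$ the variable $\xi_J$ is bounded, so $E(\bar m_J-m_J)^4\lesssim n^{-2}$. We also use $\sum_j\|b_j\|_2^2\le C$ throughout.

*Bound on $\eta_1$.* By Hoeffding's inequality, $P(|\widehat\pi_j-\pi_j|>x)\le2e^{-nx^2/C}$. Hence, for every $x>0$,

$$E\eta_1\le sx+\sum_{j\le p}E(|\widehat\pi_j-\pi_j|-x)_+\lesssim sx+pn^{-1/2}e^{-nx^2/C}.$$

Take $x^2=C\log(ep/s)/n$.

*Bound on $\eta_2$.* Condition on the first batch, so that $\widehat S$ is fixed. Let $\Gamma$ be the covariance matrix of $\xi=(\xi_j)_{j\in\widehat S}$, and let $\bar\Gamma$ be the covariance matrix of its empirical distribution in the second batch.

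For a unit vector $x$, the variable $x^T\{\xi-E(\xi\mid u)\}$ is sub-Gaussian with bounded parameter, by Hoeffding's lemma applied given $u$. Since $1-e^{-y^2/2}\le|y|$, we also have

$$\Big|\sum_jx_j\{E(\xi_j\mid u)-1\}\Big|\le\|Bu\|_2\le C\|u\|_2 .$$

So $\xi-E\xi$ is a sub-Gaussian vector with bounded parameter. For $N$ i.i.d. centered vectors of this kind in $\mathbb R^s$, the sample second moment matrix has expected spectral error $O(\sqrt{s/N}+s/N)$ (Wainwright (2019), Theorem 6.5). Centering at the sample mean adds $O(s/N)$. Thus $E\|\bar\Gamma-\Gamma\|_2\lesssim\sqrt{s/n}$.

For $j\ne k$, write $m_{jk}=m_{\{j,k\}}$. By (3),

$$H_{jk}=(m_jm_k)^{-2}-m_{jk}^{-2},\qquad\widehat H_{jk}=\chi(\bar m_j)\chi(\bar m_k)-\chi(\bar m_{jk}).$$

Expansion (6) gives

$$
\widehat H_{jk}-H_{jk}=\frac{2(\bar\Gamma-\Gamma)_{jk}}{m_j^3m_k^3}+2\{m_{jk}^{-3}-(m_jm_k)^{-3}\}(\bar m_{jk}-m_{jk})+Z_{jk},\qquad EZ_{jk}^2\lesssim n^{-2}.
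$$

The first term is an entry of $\bar\Gamma-\Gamma$ multiplied on both sides by a bounded diagonal matrix. This product has expected spectral norm $O(\sqrt{s/n})$. The factor in braces is at most $CH_{jk}$ in absolute value, and $\|H\|_F\le\operatorname{tr}H\le C$, so the second term has expected Frobenius norm $O(n^{-1/2})$. The third has expected Frobenius norm $O(s/n)$.

Finally, the diagonal entries of $\widehat H-H$ and of $\bar\Gamma-\Gamma$ have second moments $O(1/n)$, so they contribute $O(\sqrt{s/n})$ in Frobenius norm. Therefore $E\|\widehat H-H\|_2\lesssim\sqrt{s/n}$, and Jensen's inequality gives the bound on $E\eta_2$.

*Bound on $\eta_3$.* Condition on the first two batches. Fix $k\le r$ and $c$ with $\|c\|_\infty\le d$. By (6), $\widehat f_k(c)-f_k(c)$ equals $-2$ times the centered sample mean of

$$\psi=\sum_{|J|=k}c_J\sum_{K\subseteq J}(-1)^{|J\setminus K|}m_K^{-3}\xi_K ,$$

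plus a remainder whose expected absolute value is $O(s^k/n)$.

Put $\zeta_j=\xi_j-1$, so that $\xi_K=\sum_{G\subseteq K}\zeta_G$. The coefficient of $\zeta_G$ in the inner sum is

$$
\alpha_{J,G}=\sum_{K:\,G\subseteq K\subseteq J}(-1)^{|J\setminus K|}F\Big(\sum_{j\in K}b_jb_j^T\Big),\qquad F(M)=\det(I_r+M)^{3/2}.
$$

This is an iterated difference of $F$ in the directions $b_jb_j^T$, $j\in J\setminus G$. The derivatives of $F$ of order at most $r$ are bounded on the convex set $\{0\preceq M\preceq B^TB\}$. Hence $|\alpha_{J,G}|\le C\prod_{j\in J\setminus G}\|b_j\|_2^2$. Summing over $J\supseteq G$ shows that

$$\psi=\sum_{|G|\le k}\beta(G)\zeta_G,\qquad|\beta(G)|\le C .$$

Given $u$, the $\zeta_j$ are independent and bounded, and $|E(\zeta_j\mid u)|\le\|b_j\|_2^2\|u\|_2^2$ by (2). It follows that

$$|E\zeta_G\zeta_{G'}|\le C\prod_{j\in G\triangle G'}\|b_j\|_2^2 .$$

There are $O(s^k)$ choices of $G\cap G'$. For each, the sum of these products over $G\setminus G'$ and $G'\setminus G$ is bounded. Thus $E\psi^2\lesssim s^k$, and

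$$E|\widehat f_k(c)-f_k(c)|\lesssim\sqrt{s^k/n}+s^k/n\lesssim\sqrt{s^r/n}.$$

The function $t\mapsto(\widehat f_k-f_k)(c(t))$ is a polynomial of degree at most $r$ in $d$ variables. Its supremum norm on $[-1,1]^d$ is therefore at most a constant times its $L^1$ norm there. Integrating the last display over $t$ gives the bound on $E\eta_3$. ∎

### S.4. *Proof of Theorem 2*

Let $S$ be a set of size $s$ that contains the row support of $B$. Since $\widehat S$ maximizes the sum of the $\widehat\pi_j$,

$$
\sum_{j\notin\widehat S}\|b_j\|_2^2=\sum_{j\in S}\pi_j-\sum_{j\in\widehat S}\pi_j\le2\eta_1 . \tag{7}
$$

If $r=1$, then $\sum_j(\widehat b_j-|b_j|)^2\le3\eta_1$, and the theorem follows from (F2) and Lemma 1.

Let $r\ge2$. We may assume that $n\ge s^{r\vee3}$, since otherwise $\epsilon_n\ge1$. Put $\eta=\eta_1+\eta_2+\eta_3^{1/r}+1/n$. Lemma 1 and Jensen's inequality give $E\eta\lesssim\epsilon_n$. It is enough to show that $L_\pm(V,\widehat V)\le C\eta$ whenever $\eta$ is below a small constant.

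Let $B_0=B_{\widehat S,\cdot}$. By (7), the eigenvalues of $B_0^TB_0$ are bounded above and away from zero. By (4) and (F3),

$$
\sup_{t\in[-1,1]^d}\big|\widehat\lambda(t)-\lambda_{\max}\{Q_{B_0}(c(t))\}\big|\le C\eta . \tag{8}
$$

Weyl's inequality gives $\|\widehat\Phi\widehat\Phi^T-H\|_2\le2\|\widehat H-H\|_2$, and this difference has rank at most $2d$. By (F1) and the Cauchy–Schwarz inequality, some orthogonal $R$ satisfies

$$
\sum_j\|(\widehat\Phi R)_{j,\cdot}-b_jb_j^T\|_F\le C\eta . \tag{9}
$$

In particular $\sum_j\|\widehat\Phi_{j,\cdot}\|_2\le C$, so we may take $R\in\mathcal R$ in (9).

For this $R$, the first term of $\mathcal C(R)$ is at most $C\eta$ by the definition of $b_{R,j}$. Hence $\sum_j\|b_{R,j}b_{R,j}^T-b_jb_j^T\|_F\le C\eta$. Together with (8), this bounds the second term of $\mathcal C(R)$. Consequently

$$
\mathcal C(\widehat R)\le\mathcal C(R)\le C\eta , \tag{10}
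$$

which also implies $\|\widehat B\|_F^2\le C$.

Now take any $c$ in the cube, and let $t$ be as in (5). Then $\sum_j\{c-c(t)\}_j(\widehat\Phi R')_{j,\cdot}=0$ for every $R'$. Using (9) with $R'=R$, and (10) with $R'=\widehat R$, we obtain

$$\|Q_{B_0}(c-c(t))\|_2+\|Q_{\widehat B}(c-c(t))\|_2\le C\eta .$$

This remains true when $t$ is moved to the nearest point of $\mathcal T$. At that point (8) and (10) both apply, so

$$\big|\lambda_{\max}\{Q_{B_0}(c)\}-\lambda_{\max}\{Q_{\widehat B}(c)\}\big|\le C\eta .$$

By Theorem 1, the loss between the column spaces of $B_0$ and $\widehat B$ is at most $C\eta$. By (7) and (F2), so is the loss between those of $B$ and of $B_0$ extended by zeros. The triangle inequality finishes the proof. ∎

### S.5. *Proof of Theorem 3*

Take all spikes equal to $\lambda_-$. Write $\operatorname{hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard inequalities of Fano, Le Cam and Assouad (Tsybakov (2009), Chapter 2). Replacing an estimator by the nearest member of a finite family multiplies its loss on that family by at most four.

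Let $\varphi_x$ be the law of $|N(x,\sigma^2)|$. Its likelihood ratio with respect to $\varphi_0$ at $z$ is $e^{-x^2/(2\sigma^2)}\cosh(xz/\sigma^2)$, which has second moment $\cosh(x^2/\sigma^2)$. Therefore

$$
\operatorname{hel}^2(\varphi_x,\varphi_0)\le\mathrm{KL}(\varphi_x\|\varphi_0)\le\log\cosh(x^2/\sigma^2)\le x^4/(2\sigma^4). \tag{11}
$$

Given its score vector $u$, a row of $(|X_{ij}|)$ has independent entries with laws of this form. Throughout, $w\in(0,1/2]$.

*(a) The first term of* (1). Let $k=\lfloor(s-r)/2\rfloor\ge s/6$ and $\ell=\lfloor(p-r)/k\rfloor\ge2\vee(p/s)$. Let the first $r$ rows of $V$ be $\sqrt{1-w}\,e_1,e_2,\dots,e_r$. From the remaining rows take $k$ disjoint blocks of size $\ell$. In each block set one row equal to $\sqrt{w/k}\,e_1$, and set all other rows to zero. Such matrices are indexed by words in $[\ell]^k$.

The fraction of words at Hamming distance less than $k/4$ from a given word is at most $e^{-k/8}\wedge(2^k\ell^{-3k/4})$. Greedy selection thus gives $N\ge2$ words at mutual distance at least $k/4$, with $\log N\gtrsim k\log\ell\gtrsim s\log(ep/s)$. Comparing absolute values in the first row and column of $VV^T$ shows that the corresponding subspaces have mutual loss at least $w/2$.

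As a reference law, use the one obtained by setting the $k$ block rows to zero. Conditioning on the scores and applying (11), each of the $N$ laws of the data has divergence at most $Cnw^2/k$ from the reference. This also bounds the mutual information under a uniform choice of word. It is at most $\frac12\log N$ when $w$ is a small multiple of $1\wedge s\sqrt{\log(ep/s)/n}$. Fano's inequality then gives an error probability of at least $1/20$, so the risk is $\gtrsim w$.

*(b) A ring of groups.* Let $r\ge2$ and $h=\lfloor s/(3r)\rfloor\ge s/(6r)$, and read the index $i\in[r]$ cyclically. As in Urschel et al. (2017), the alternatives will differ in the sign of a cycle. For an array $\varepsilon\in\{\pm1\}^{r\times h}$, let $V_\varepsilon$ have three nonzero rows for each $(i,l)\in[r]\times[h]$:

$$
\sqrt{\frac{1-w}{h}}\;e_i,\qquad\sqrt{\frac{w}{4h}}\,(e_i+\varepsilon_{il}e_{i+1}),\qquad\sqrt{\frac{w}{4h}}\,(e_i-\varepsilon_{il}e_{i+1}).
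$$

Call the first an anchor and the other two links. The anchors contribute $(1-w)I_r$ to $V_\varepsilon^TV_\varepsilon$ and the links contribute $wI_r$, so $V_\varepsilon$ belongs to the model.

For $a,l\in[h]$, consider the cycle of length $2r$ that goes from anchor $(i,a)$ to the first link $(i,l)$ and on to anchor $(i+1,a)$, for $i=1,\dots,r$. Along this cycle the entries of $V_\varepsilon V_\varepsilon^T$ have square $w(1-w)/(4h^2)$. Their product has sign $\prod_i\varepsilon_{il}$, and it is unchanged under conjugation by a sign matrix.

If this sign differs for $\varepsilon$ and $\varepsilon'$, then after any conjugation some entry on the cycle has opposite signs in the two projections. This entry and its transpose contribute $2w(1-w)/h^2\ge w/h^2$ to the loss. The $h^2$ cycles share no entries, so

$$
L_\pm(V_\varepsilon,V_{\varepsilon'})\ge\frac wh\,\#\Big\{l:\prod_i\varepsilon_{il}\ne\prod_i\varepsilon'_{il}\Big\}. \tag{12}
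$$

The law of the magnitudes is unchanged if a row or a column of $V$ is negated. Negating column $i$, and then suitable rows, gives the following invariance.

**(I)** Negating rows $i-1$ and $i$ of the array $\varepsilon$ does not change the law of the magnitudes.

*(c) A product bound.* Start from any array, and partition $[r]\times[h]$ into classes of sizes $h_1,\dots,h_k$. For $\omega\in\{\pm1\}^k$, multiply the signs in class $i$ by $\omega_i$. The density of the magnitudes of one sample then has the form

$$P_\omega=E_u\Big[G_u\prod_{i=1}^kF_{i,u}^{\omega_i}\Big].$$

Here $G_u$ is the conditional density of the anchors and $F^{\pm}_{i,u}$ is that of the links in class $i$.

Suppose that $P_\omega$ depends only on $\prod_i\omega_i$, and call its two values $P_+$ and $P_-$. Summing over $\omega$, with and without the weight $\prod_i\omega_i$, gives

$$P_+\pm P_-=2^{1-k}E_u\Big[G_u\prod_i(F_{i,u}^+\pm F_{i,u}^-)\Big].$$

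For any two densities, $\int(P-P')^2/(P+P')$ lies between $\operatorname{hel}^2(P,P')$ and $2\operatorname{hel}^2(P,P')$. The Cauchy–Schwarz inequality in $u$ therefore yields

$$
\operatorname{hel}^2(P_+,P_-)\le2^{1-k}E_u\prod_i\int\frac{(F^+_{i,u}-F^-_{i,u})^2}{F^+_{i,u}+F^-_{i,u}}\le2E_u\prod_i\operatorname{hel}^2(F^+_{i,u},F^-_{i,u}).
$$

The squared Hellinger distance is subadditive over independent coordinates. By (11) and the triangle inequality, the $i$th factor is thus at most $Ch_i(w/h)^2\|u\|_2^4$. For $k\le r$ we obtain

$$
\operatorname{hel}^2(P_+,P_-)\le C\prod_{i=1}^k\frac{h_iw^2}{h^2}. \tag{13}
$$

*(d) The second term of* (1) *for $r\ge3$.* Start from the array of ones, and take its $r$ rows as the classes. By (I), $P_\omega$ depends only on $\prod_i\omega_i$. Bound (13) gives $\operatorname{hel}^2(P_+,P_-)\le Cw^{2r}/h^r$.

Let $w$ be a small multiple of $1\wedge(h^r/n)^{1/(2r)}$. Then the laws of $n$ samples under $P_+$ and $P_-$ are within total variation distance $1/2$. By (12), the two subspaces have loss at least $w$. Le Cam's two-point bound shows that the risk is $\gtrsim w$.

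Any $r-1$ variables miss the links of some class, whose sign can then be changed freely. Their joint law is therefore the same under $P_+$ and $P_-$, as stated in Remark 1.

*(e) The second term of* (1) *for $r=2$.* Fix the second row of $\varepsilon$ at ones, and let the first row range over $\{\pm1\}^h$. By (12), the loss between two members of this family is at least $w/h$ times their Hamming distance.

To compare two arrays that differ only at $(1,l)$, take the classes $\{(1,l)\}$ and its complement. For $r=2$, (I) says that negating the whole array preserves the law. Hence (13) applies with $h_1=1$ and $h_2=2h-1$, and gives $\operatorname{hel}^2\le Cw^4/h^3$.

Let $w$ be a small multiple of $1\wedge(h^3/n)^{1/4}$. Neighboring laws of $n$ samples are then within total variation distance $1/2$. By Assouad's lemma the maximal expected Hamming error is at least $h/4$, so the risk is $\gtrsim w$.

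The largest of the applicable bounds in (a), (d) and (e) is of order $1\wedge\epsilon_n$. ∎
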